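# Manifolds of Measure-valued Vertices: Tree Comparison beyond Two Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal bimarginal couplings can be glued along any tree. Consequently, the distances among measure-valued vertices satisfy one metric inequality, called a tree comparison, for each tree. Lebedeva, Petrunin and Zolotov identified the Riemannian manifolds satisfying the comparisons for all trees with two poles (non-leaf vertices). Whether larger trees impose anything further on a manifold was left open. We show that they do: a third pole already gives a strictly stronger condition, even on the two-sphere. The comparisons for all trees force a closed manifold to be real analytic and to have an entire Grauert tube, and an entire Grauert tube in turn implies the two-pole comparisons. The proofs translate trees with $m$ poles into matrix monotonicity of order $m+1$. As applications, we determine the rotationally symmetric spheres, and the simply connected topological types in dimensions four and five, that can be represented in quadratic Wasserstein spaces.

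## I. Introduction

**Tree comparison.** Let $\mathcal T=(\mathcal V,\mathcal E)$ be a finite tree whose vertices are labeled by points $x_u$ of a metric space, with repetitions allowed. A *model* of the labeled tree is a family of vectors $v_u$ in a Hilbert space such that

$$|v_u-v_{u'}|\ge d(x_u,x_{u'})\quad\forall u,u'\in\mathcal V,\qquad\text{with equality if }(u,u')\in\mathcal E. \tag{1}$$

The space satisfies the *$\mathcal T$-comparison* if every labeling has a model [2]. A *pole* is a vertex of degree at least two. We write $(\mathrm T_m)$ for the comparisons of all trees with at most $m$ poles, and $(\mathrm T_\infty)$ for those of all trees.

A metric space has property $(\mathrm W)$ if each of its finite subsets embeds, with distortion arbitrarily close to one, into quadratic Wasserstein spaces $(\mathcal P_2(\mathbb R^N),W_2)$. The dimension $N$ may vary.

Throughout, $(M,g)$ is a closed connected $C^\infty$ Riemannian manifold of dimension $n\geq2$. The *injectivity domain* $I_p$ is the interior of $\{\xi\in T_pM: d(p,\exp_p\xi)=|\xi|\}$. For $\xi\in I_p$, let $\mathsf H(\xi)$ be the Hessian at $p$ of $\frac12d^2(\cdot,\exp_p\xi)$.

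**Related works.** Bondar and Halder [1], building on [4], assemble a tree-structured Schrödinger bridge from the bimarginal bridges on its edges, and then treat the tree as a variable. Our starting point is the same construction without regularization.

Andoni, Naor and Neiman [5] study which metrics occur among probability measures. Zolotov [3] proves that $(\mathrm W)$ holds for quotients of connected compact bi-invariant Lie groups by compact groups of isometries. In particular it holds for *biquotients* $G/\!/H$, where $H\subset G\times G$. He also raises the question of a synthetic description of the finite spaces with $(\mathrm W)$.

For manifolds, $(\mathrm T_1)$ is equivalent to nonnegative sectional curvature [2], [6]. The main theorem of Lebedeva, Petrunin and Zolotov [2, Thm. 1.2] says that $(\mathrm T_2)$ is equivalent to the following condition:

$$I_p\text{ is convex, and }\ \xi\mapsto\langle\mathsf H(\xi)X,X\rangle\text{ is concave on }I_p,\quad\forall p\in M,\ X\in T_pM. \tag{2}$$

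The concavity in (2) is the *nonnegative cross-curvature* of Kim and McCann [7]. It strengthens the Ma–Trudinger–Wang condition [8] from the regularity theory of optimal transport. Biquotients and targets of submetries from Hilbert space satisfy $(\mathrm T_\infty)$ [2]. Petrunin has asked whether closed simply connected Riemannian quotients of Hilbert space must be biquotients [9].

A separate literature concerns *entire Grauert tubes* [10], [11]. The manifold $M$ has one if all of $TM$ carries a complex structure for which $\sigma+i\tau\mapsto\tau\dot\gamma(\sigma)$ is holomorphic for every geodesic $\gamma$. This property implies nonnegative curvature [10] and, for simply connected $M$, rational ellipticity [12]. Szőke [13] classified the surfaces of revolution that have it. We know of no earlier link between this literature and tree comparison.

**Trees with more poles.** The results of [2] leave open what trees with three or more poles say about a manifold. The basic question is whether they say anything new:

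*Does (2), or equivalently $(\mathrm T_2)$, imply $(\mathrm T_\infty)$?*

**Motivation.** The hierarchy collapses at its first two levels. On a manifold, the comparison for one four-vertex tree implies all of $(\mathrm T_1)$, and the comparison for one seven-vertex tree implies all of $(\mathrm T_2)$ [2]. A further collapse would mean that (2) contains every obstruction that gluing along trees places on representing a manifold by measures.

**Contributions.**

- We answer the question in the negative, with the smallest possible number of poles. In every dimension $n\ge2$, $(\mathrm T_2)$ does not imply $(\mathrm T_3)$.
- We prove that $(\mathrm T_\infty)$ makes $g$ real analytic with an entire Grauert tube, and that an entire Grauert tube implies (2). The new necessary condition for $(\mathrm W)$ is therefore strictly stronger than (2).
- We classify the rotationally symmetric spheres with $(\mathrm W)$ or $(\mathrm T_\infty)$, and the simply connected topological types in dimensions four and five. All of them are biquotients.

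**Organization.** Sec. II turns tree comparisons into positivity of a kernel built from Jacobi fields. Sec. III proves the main results, collected in Theorem 1. Sec. IV contains the classifications, and Sec. V concludes.

## II. Tree Gluing and Jacobi Fields

We first record the unregularized form of the tree decomposition in [1]. It is an instance of the classical gluing lemma.

**Proposition 1.** $(\mathrm W)$ *implies* $(\mathrm T_\infty)$.

*Proof.* Let the vertices of $\mathcal T$ be labeled by finitely supported measures $\mu_u$ on $\mathbb R^N$. Choose an optimal coupling $M_{uu'}$ on each edge, and define on the product of the supports

$$\boldsymbol M(y_{\mathcal V})=\frac{\prod_{(u,u')\in\mathcal E}M_{uu'}(y_u,y_{u'})}{\prod_{u\in\mathcal V}\mu_u(y_u)^{\deg(u)-1}}.$$

Summing out leaves one at a time shows that $\boldsymbol M$ is a probability measure with marginal $M_{uu'}$ on each edge. Any two coordinates $y_u,y_{u'}$ couple $\mu_u$ and $\mu_{u'}$, and adjacent ones do so optimally. Hence the coordinates form a model in $L^2(\boldsymbol M;\mathbb R^N)$.

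Finitely supported measures are dense for $W_2$. A model can be placed in $\mathbb R^{|\mathcal V|}$ with one vector at the origin, so (1) passes to limits of the distances. ∎

Fix $\rho>0$ with $2\rho$ smaller than the injectivity radius of $M$. Attaching many leaves to a pole recovers its tangent space, as in [2, Sec. 5].

**Lemma 1.** *Assume $(\mathrm T_m)$, and let $p_1,\dots,p_m\in M$ satisfy $d(p_i,p_{i+1})\le\rho$. There are $v_i\in\mathbb R^{mn}$, with $v_1=0$, and linear isometric embeddings $A_i:T_{p_i}M\to\mathbb R^{mn}$ such that*

$$v_j=v_i+A_i\log_{p_i}p_j\qquad\text{if }|i-j|=1, \tag{3}$$

$$|v_i+A_i\xi-v_j-A_j\eta|\ge d(\exp_{p_i}\xi,\exp_{p_j}\eta)\qquad\forall i,j,\quad |\xi|,|\eta|\le\rho. \tag{4}$$

*Proof.* Join $p_1,\dots,p_m$ by a path. Attach to $p_i$ one leaf labeled $\exp_{p_i}\xi$ for every $|\xi|\le\rho$. Every finite subtree has a model. After normalizing $v_1=0$, all inner products are bounded by $(m\rho)^2$. Tychonoff's theorem, applied to the Gram matrices, gives a model of the whole tree. Write the vector of the leaf $(i,\xi)$ as $v_i+A_i(\xi)$. Then $|A_i(\xi)|=|\xi|$, and (4) holds.

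If $\eta=-t\xi$ with $t>0$, then $d(\exp_{p_i}\xi,\exp_{p_i}\eta)=|\xi|+|\eta|$. Equality in the triangle inequality gives $A_i(\eta)=-tA_i(\xi)$. So $A_i$ is odd and homogeneous. The same argument, applied to a neighboring pole $p_j$ and the leaf $(i,-\log_{p_i}p_j)$, gives (3).

By homogeneity,

$$|A_i(\xi)-A_i(\eta)|\ge\lim_{t\downarrow0}t^{-1}d(\exp_{p_i}t\xi,\exp_{p_i}t\eta)=|\xi-\eta|.$$

Using this for both $\eta$ and $-\eta$, we see that $A_i$ preserves inner products. Hence it extends linearly. By (3), all the vectors lie in the sum of the ranges of the $A_i$, which has dimension at most $mn$. ∎

Let $\gamma$ be a unit-speed geodesic. For $e\in T_{\gamma(s)}M$, let $t\mapsto J(t,s)e$ be the Jacobi field that vanishes at $s$ and has derivative $e$ there. Define the *Jacobi kernel*

$$k(t,s):=\frac{J(t,s)}{t-s},\qquad k(t,t):=I.$$

It is continuous and satisfies $k(s,t)=k(t,s)^*$. The next proposition is the main step of the paper.

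**Proposition 2.** *Assume $(\mathrm T_m)$. For any $m+1$ distinct times $s_0,\dots,s_m$ in an interval of length less than $\rho$, the block matrix $[k(s_i,s_j)]$ is positive semidefinite.*

*Proof.* Order the times so that $s_1<\dots<s_m$.

*Step 1: poles on a geodesic.* We claim that any data satisfying (3)–(4) for $p_i=\gamma(s_i)$ obey

$$A_j^*A_i=k(s_j,s_i). \tag{5}$$

By (3), the affine function $t\mapsto v_i+(t-s_i)A_i\dot\gamma(s_i)$ is the same for all $i$. Apply (4) with

$$\xi=(t-s_i)\dot\gamma(s_i)+\varepsilon e,\qquad \eta=(t-s_j)\dot\gamma(s_j)-\varepsilon e'.$$

Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $|k(t,s_i)e+k(t,s_j)e'|\le|A_ie+A_je'|$. Take $t=s_j$ and square. Then

$$2\big\langle(k(s_j,s_i)-A_j^*A_i)e,\,e'\big\rangle\le|e|^2$$

for every $e'$, which proves (5).

*Step 2: poles on a broken geodesic.* Fix $e_i\in T_{\gamma(s_i)}M$ for $1\le i\le m$, and extend each to a smooth vector field. Put $\gamma_0=\gamma$, and define geodesics $\gamma_1,\dots,\gamma_m$ successively by

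$$\gamma_i(s_i)=\gamma_{i-1}(s_i)=:p_i^\varepsilon,\qquad \dot\gamma_i(s_i)=\dot\gamma_{i-1}(s_i)+\frac{\varepsilon e_i}{s_0-s_i}.$$

For small $\varepsilon$, apply Lemma 1 to the points $p_i^\varepsilon$, obtaining $v_i^\varepsilon$ and $A_i^\varepsilon$. Consider the affine functions

$$L_i^-(t)=v_i^\varepsilon+(t-s_i)A_i^\varepsilon\dot\gamma_{i-1}(s_i),\qquad L_i^+(t)=v_i^\varepsilon+(t-s_i)A_i^\varepsilon\dot\gamma_i(s_i).$$

By (3), both $L_i^+$ and $L_{i+1}^-$ take the values $v_i^\varepsilon$ at $s_i$ and $v_{i+1}^\varepsilon$ at $s_{i+1}$. So they coincide, and telescoping gives

$$L_m^+(s_0)-L_1^-(s_0)=\varepsilon\sum_{i=1}^mA_i^\varepsilon e_i.$$

By (4), the norm of this vector is at least

$$d(\gamma_m(s_0),\gamma_0(s_0))=\varepsilon\Big|\sum_{i=1}^mk(s_0,s_i)e_i\Big|+O(\varepsilon^2).$$

Along a sequence $\varepsilon\downarrow0$, the data $(v_i^\varepsilon,A_i^\varepsilon)$ converge to data satisfying (3)–(4) for the poles $\gamma(s_i)$. Step 1 applies to the limit, so

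$$\Big|\sum_{i=1}^mk(s_0,s_i)e_i\Big|^2\le\Big|\sum_{i=1}^mA_ie_i\Big|^2=\sum_{i,j=1}^m\langle k(s_j,s_i)e_i,e_j\rangle.$$

Thus the Schur complement of the block $k(s_0,s_0)=I$ is positive semidefinite. ∎

To interpret this, take $\xi\in T_pM$, put $\gamma_\xi(t)=\exp_p(t\xi)$, and identify the tangent spaces along $\gamma_\xi$ by parallel transport. Let $C_\xi,S_\xi$ be the matrix solutions of the Jacobi equation with $C(0)=S'(0)=I$ and $C'(0)=S(0)=0$. Set

$$f_\xi(t):=C_\xi(t)^{-1}S_\xi(t).$$

The fundamental matrix is symplectic, so $SC^*=CS^*$ and $S'C^*-C'S^*=I$. It follows that $f_\xi$ is symmetric and that $J(t,s)=S(t)C(s)^*-C(t)S(s)^*$. Wherever $C$ is invertible,

$$k(t,s)=C(t)\,\frac{f(t)-f(s)}{t-s}\,C(s)^*,\qquad f'=(C^*C)^{-1}. \tag{6}$$

Also $f_{c\xi}(t)=f_\xi(ct)/c$ for real $c\neq0$, and $f_0(t)=tI$.

The matrices of difference quotients of a function are its *Loewner matrices*. Their positivity in size $m+1$ characterizes matrix monotonicity of order $m+1$ [14], [15]. So $(\mathrm T_m)$ makes each function $\langle f_\xi(t)e,e\rangle$ monotone of order $m+1$ near $t=0$.

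**Example 1.** On the unit sphere, in directions normal to $\gamma$, we have $f(t)=\tan t$ and

$$k(t,s)=\frac{\sin(t-s)}{t-s}=\frac12\int_{-1}^1e^{i\lambda(t-s)}d\lambda.$$

This kernel is positive semidefinite in every size, as it must be, since the sphere has $(\mathrm W)$.

## III. Solution of the Problem

### A. Three Poles Are Stronger than Two

We use the theorem of Figalli, Rifford and Villani [16] that a metric on the sphere sufficiently $C^4$-close to the round one has convex injectivity domains. The cross-curvature part of the next proposition is due to Delanoë and Ge [17]. We include a short proof.

**Proposition 3.** *Every metric on $S^2$ sufficiently $C^4$-close to the unit round metric satisfies $(\mathrm T_2)$.*

*Proof.* By [2] and [16], only the concavity in (2) needs checking. Let $K$ be the Gauss curvature, and let $w$ solve

$$w''+|\xi|^2K(\gamma_\xi(t))\,w=0,\qquad w(1)=0,\quad w'(1)=-1.$$

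The eigenvalues of $\mathsf H(\xi)$ are $1$ along $\xi$ and $-w'(0)/w(0)$ normal to $\xi$. Integrating $(1-t)w''$ over $[0,1]$ gives

$$\langle\mathsf H(\xi)X,X\rangle=|X|^2-\frac{(\xi\wedge X)^2}{\phi(\xi)},\qquad \phi(\xi):=\frac{w(0)}{\int_0^1(1-t)K(\gamma_\xi(t))w(t)\,dt}.$$

The square of a linear function divided by a positive concave function is convex. So it suffices to show that $\phi$ is positive and concave on $I_p$.

For the round metric, $\phi(\xi)=\Psi(|\xi|^2)$, where

$$\frac1{\Psi(u)}=\frac{1-\sqrt u\cot\sqrt u}{u}=\sum_{j\ge1}\frac2{j^2\pi^2-u}.$$

Harmonic sums of positive affine functions are concave, so $\Psi$ is concave on $[0,\pi^2)$. Moreover $\Psi'(0)=-1/5$. Hence $\nabla^2\phi\preceq-\frac25I$ for $|\xi|<\pi$. On a closed disc of radius slightly larger than $\pi$, the denominator of $\phi$ remains positive and $\nabla^2\phi$ remains negative definite.

On this disc, $\phi$ depends continuously in $C^2$ on the metric in $C^4$, uniformly in $p$. For nearby metrics the disc contains $I_p$, by the Bonnet–Myers theorem. Finally, $w(0)>0$ on $I_p$, so $\phi>0$ there. ∎

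**Proposition 4.** *Let $\chi$ be a smooth even function, equal to $1$ near $0$ and supported in $[-1,1]$. For all sufficiently small $\lambda>0$, the metric*

$$g_\lambda=dt^2+a(t)^2d\theta^2,\qquad a(t)=\cos t+t^6\chi(t/\lambda),\qquad|t|\le\pi/2,$$

*on $S^2$ satisfies $(\mathrm T_2)$ and violates $(\mathrm T_3)$.*

*Proof.* As $\lambda\downarrow0$, the metrics $g_\lambda$ converge to the round metric in $C^5$. So Proposition 3 gives $(\mathrm T_2)$.

Along a meridian starting on the equator, the normal component of $C$ is $a$. By (6), the normal component of $f$ satisfies

$$f'(t)=a(t)^{-2}=1+t^2+\tfrac23t^4+\big(\tfrac{17}{45}-2\big)t^6+O(t^8).$$

Thus $f^{(7)}(0)<0$.

Suppose $(\mathrm T_3)$ holds. By Proposition 2 and (6), the Loewner matrix of $f$ at any four small times $s_0,\dots,s_3$ is positive semidefinite. Evaluate its quadratic form on the vector with entries $\prod_{j\ne i}(s_i-s_j)^{-1}$. The value is the divided difference $f[s_0,s_0,s_1,s_1,s_2,s_2,s_3,s_3]$. It tends to $f^{(7)}(0)/7!<0$ as the times tend to $0$, a contradiction. ∎

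Tree comparisons pass to products, by taking direct sums of models, and to metric subspaces. A circle has $(\mathrm T_\infty)$. Hence the product of $(S^2,g_\lambda)$ with $n-2$ circles separates $(\mathrm T_2)$ from $(\mathrm T_3)$ in dimension $n$.

### B. All Trees and the Grauert Tube

We use Loewner's theorem [14], [15] in the following form. Let $\varphi$ be a real $C^1$ function on an open interval. All its Loewner matrices are positive semidefinite if and only if $\varphi$ continues analytically to the upper half-plane with $\operatorname{Im}\varphi\ge0$. If the interval is $(-r,r)$, $\varphi(0)=0$ and $\varphi'(0)=1$, this is equivalent to

$$\varphi(z)=\int\frac{z}{1-\lambda z}\,d\nu(\lambda) \tag{7}$$

for a probability measure $\nu$ on $[-1/r,1/r]$.

Fix $0<r\le\rho/2$ such that $C_\xi(t)$ is invertible for all unit $\xi$ and $|t|<r$. We say that $M$ has property $(\mathrm P)$ if $\langle f_\xi(\cdot)e,e\rangle$ has the form (7) for all $p$ and all unit $\xi,e\in T_pM$. By Proposition 2 and (6), $(\mathrm T_\infty)$ implies $(\mathrm P)$.

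Under $(\mathrm P)$, polarization and scaling extend every $f_\xi$ holomorphically off the real axis. Since $\operatorname{Im}\frac z{1-\lambda z}=\frac{\operatorname{Im}z}{|1-\lambda z|^2}$,

$$\operatorname{Im}f_\xi(z)/\operatorname{Im}z\succ0\qquad(z\notin\mathbb R). \tag{8}$$

**Proposition 5.** *If $(\mathrm P)$ holds, then normal coordinates form a real analytic atlas in which $g$ is real analytic.*

*Proof.* Let $G(\xi)$ be the matrix of $\exp_p^*g$ at $\xi\in T_pM$. For unit $\xi$, (6) gives

$$G(t\xi)=t^{-2}S_\xi(t)^*S_\xi(t)=t^{-2}f_\xi(t)f_\xi'(t)^{-1}f_\xi(t).$$

By (7), the coefficient of $z^j$ in $f_\xi$ has norm at most $r^{1-j}$. For $|z|\le r/4$, it follows that $\|f_\xi(z)/z\|\le4/3$ and $\|f_\xi'(z)-I\|\le7/9$. Hence $t\mapsto G(t\xi)$ extends holomorphically to this disc, with norm at most $8$.

Let $G_j$ be the homogeneous term of degree $j$ in the Taylor series of the smooth function $G$ at $0$. Cauchy's estimate on each line gives $\|G_j(\xi)\|\le8(4|\xi|/r)^j$ for real $\xi$. Also $G=\sum_jG_j$ on $|\xi|<r/4$. The polarization constant in degree $j$ is at most $j^j/j!\le3^j$, so

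$$\|G_j(\xi+i\eta)\|\le8\,(12/r)^j(|\xi|+|\eta|)^j.$$

The series therefore converges uniformly on a complex neighborhood of $0$, and $G$ is analytic there.

The transition maps between these small normal charts are isometries of analytic metrics. They commute with the analytic exponential maps, so they are analytic. ∎

The next lemma is an instance of Bernstein's argument for separate analyticity.

**Lemma 2.** *Assume $(\mathrm P)$. Let $\xi_0\in TM$, $R>|\xi_0|$, and $\Omega=\mathbb C\setminus\{t\in\mathbb R:|t|\ge r/R\}$. In analytic coordinates and frames, $(\xi,z)\mapsto f_\xi(z)$ extends holomorphically near $(\xi_0,z_0)$ for every $z_0\in\Omega$.*

*Proof.* Map the unit disc conformally onto $\Omega$, fixing $0$, and expand $f_\xi=\sum_ja_j(\xi)\zeta^j$ in the disc variable.

The geodesic and Jacobi equations are analytic, so $f$ is jointly holomorphic near $(\xi_0,0)$. Thus the $a_j$ are holomorphic on one complex neighborhood of $\xi_0$, with $\|a_j\|\le B^{j+1}$ for some $B$. At real $\xi$ near $\xi_0$, (7) gives $\|a_j(\xi)\|\le c_\sigma\sigma^{-j}$ for every $\sigma<1$, uniformly in $\xi$.

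Apply the two-constants theorem on the complexifications of real lines. For every $\vartheta<1$, there is a complex neighborhood of $\xi_0$, independent of $j$, on which

$$\|a_j\|\le\max\big\{c_\sigma\sigma^{-j},\ (c_\sigma\sigma^{-j})^\vartheta B^{(j+1)(1-\vartheta)}\big\}.$$

Taking $\sigma$ and $\vartheta$ close to $1$ makes the series converge uniformly on that neighborhood times any prescribed smaller disc. ∎

**Proposition 6.** *$(\mathrm P)$ holds if and only if $g$ is real analytic and has an entire Grauert tube.*

*Proof.* For an entire tube, Lempert and Szőke [10] show that $f_\xi$ extends meromorphically to $\mathbb C$, with only real poles and with positive definite imaginary part in the upper half-plane. This gives $(\mathrm P)$.

For the converse we use the description of the complex structure in [10], [18]. Analyticity is Proposition 5. Identify $T_\xi TM$ with the Jacobi fields $Y$ along $\gamma_\xi$, through their initial data $(Y(0),Y'(0))$. Put

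$$P_z(\xi):=\{(-f_\xi(z)b,\,b):b\in T_pM\otimes\mathbb C\}.$$

For small real $t$, this is the complexified kernel of the differential of $\xi\mapsto\gamma_\xi(t)$. So $P_t$ is involutive.

A vector $(b_1,b_2)$ lies in $P_z$ exactly when $b_1+f_\xi(z)b_2=0$. By Lemma 2, involutivity at $\xi_0$ is therefore the vanishing of finitely many holomorphic functions of $z\in\Omega$. Hence $P_i$ is involutive. By (8), $P_i\cap\overline{P_i}=0$. The Newlander–Nirenberg theorem gives a complex structure on $TM$ with $T^{0,1}=P_i$.

The map $\sigma+i\tau\mapsto\tau\dot\gamma(\sigma)$ sends $\partial_\tau-i\partial_\sigma$ to $(-i\dot\gamma,\dot\gamma)$. This vector lies in $P_i$, because $f_{\tau\dot\gamma}(z)\dot\gamma=z\dot\gamma$. Hence the map is holomorphic. ∎

### C. From the Grauert Tube Back to Two Poles

Let $N_p\supset I_p$ be the open star-shaped set of $\xi\in T_pM$ for which $S_\xi(t)$ is invertible for $0<t\le1$. The formula $\mathsf H(\xi)=S_\xi(1)^{-1}C_\xi(1)$ extends $\mathsf H$ to $N_p$. For small $u\ne0$,

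$$\mathsf H(u\xi)=u\,f_\xi(u)^{-1}. \tag{9}$$

The first step below is modeled on Gårding's theory of hyperbolic polynomials [19]. The last adapts the maximum principle of [7], [16].

**Proposition 7.** *$(\mathrm P)$ implies (2), and hence $(\mathrm T_2)$.*

*Proof. Step 1: local concavity on $N_p$.* Fix $X,a\in T_pM$ and $b\in N_p$. Let $h=\langle\mathsf HX,X\rangle$, extended holomorphically to a neighborhood of the segment $[0,b]$. We show that $\partial_a^2h(b)\le0$.

For real $\xi$ and $\operatorname{Im}z>0$, set

$$\Phi(z,\xi):=\langle f_\xi(1/z)^{-1}X,X\rangle.$$

By (8), $\operatorname{Im}\Phi\ge0$. By Lemma 2, $\Phi$ is jointly holomorphic near each such point. For $0<\varepsilon\le1$, $s\in[0,1]$ and $w\in\mathbb R$, put

$$U_s(w):=\frac{\Phi(w+i\varepsilon,\ a+swb)}{w+i\varepsilon}.$$

For large $|w|$, the vector $\xi=sb+a/w$ lies in $N_p$. Identity (9) for this $\xi$ continues to nonreal $u$ near $[0,1]$. Taking $u=w/(w+i\varepsilon)$ gives

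$$U_s(w)=h\Big(\frac{a+swb}{w+i\varepsilon}\Big). \tag{10}$$

Thus $U_s(w)$ is real analytic on $[0,1]\times(\mathbb R\cup\{\infty\})$.

For small $s$, $U_s$ extends holomorphically to the closed upper half-plane, including $\infty$. Indeed, (10) defines the extension on $|w|\ge R$ for a large fixed $R$. Joint holomorphy of $\Phi$ defines it on $|w|\le2R$. The two definitions agree on the real part of their overlap, and hence on all of it.

Identify $\mathbb R\cup\{\infty\}$ with the unit circle by the Cayley transform. The negative Fourier coefficients of $U_s$ are analytic in $s$ and vanish for small $s$. So they vanish at $s=1$. Hence $U_1$ extends holomorphically to the upper half-plane, and it is still given by (10) near $\infty$.

The function $(w+i\varepsilon)U_1(w)-wh(b)$ is bounded and holomorphic in the upper half-plane. Its imaginary part is nonnegative on $\mathbb R$, and therefore throughout. Set $w=iy$ with $y$ large, and let $\varepsilon\downarrow0$. We get

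$$0\le\operatorname{Im}\Big[iy\Big(h\big(b+\tfrac a{iy}\big)-h(b)\Big)\Big]=-\frac{\partial_a^2h(b)}{2y}+O(y^{-2}),$$

as required.

*Step 2: $N_p$ is convex.* Suppose $b_0,b_1\in N_p$ but $[b_0,b_1]\not\subset N_p$. Let $s_*\le1$ be the first $s>0$ for which $s[b_0,b_1]$ contains a point $b\notin N_p$. Then $S_b(1)$ is singular.

As $s\uparrow1$, concavity on the segments $ss_*[b_0,b_1]$ bounds $\mathsf H(sb)$ from below. Concavity on the ray bounds it from above. Passing to a limit point $\mathsf H_*$ gives $C_b(1)=S_b(1)\mathsf H_*$. Then the block row $(C_b(1)\ \ S_b(1))$ of the fundamental matrix does not have full rank, which is impossible.

*Step 3: $I_p$ is convex.* Let $\xi_t$, $0\le t\le1$, be a segment with endpoints in $I_p$, and put $y_t=\exp_p\xi_t$. We claim that

$$q(t):=\tfrac12d^2(p,y_t)-\tfrac12|\xi_t|^2$$

is concave. Since $q\le0$ and $q(0)=q(1)=0$, the claim gives $q\equiv0$. The endpoints can be perturbed freely, so the segment then lies in $I_p$.

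Fix $t$, and write $y,\dot y,\ddot y$ for the position, velocity and covariant acceleration of $y_t$. By Steps 1 and 2, the function

$$\psi(\eta):=\langle\mathsf H(\eta)\dot y,\dot y\rangle-\langle\eta,\ddot y\rangle$$

is concave on $N_y$. Since $\xi_t\in N_p$, the vector $\eta_0=-\dot\gamma_{\xi_t}(1)$ lies in $N_y$.

Let $c(x,y')$ be half the squared length of the geodesic from $x$ to $y'$ close to $\gamma_{\xi_t}$. For $\eta$ near $\eta_0$ and $x=\exp_y\eta$, we have $\psi(\eta)=\partial_t^2c(x,y_t)$. Now $c(p,y_t)=\frac12|\xi_t|^2$, and $\nabla_xc(p,y_t)=-\xi_t$ is affine in $t$. So $\eta_0$ is a critical point of $\psi$ with value $|\dot\xi|^2$. Therefore $\psi\le|\dot\xi|^2$ on $N_y$.

Choose a minimizing $\eta_1\in T_yM$ with $\exp_y\eta_1=p$. For $0<\tau<1$, let $x_\tau=\exp_y(\tau\eta_1)$. Then

$$d^2(p,\cdot)\le\tau^{-1}d^2(x_\tau,\cdot)+(1-\tau)^{-1}d^2(p,x_\tau),$$

with equality at $y$, and the right side is smooth near $y$. Thus $q$ has a smooth upper support function at $t$ with second derivative

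$$\tau^{-1}\psi(\tau\eta_1)-|\dot\xi|^2\le(\tau^{-1}-1)|\dot\xi|^2.$$

Letting $\tau\uparrow1$ gives $q''\le0$ in the barrier sense, which proves the claim. ∎

The following theorem collects Propositions 1–7.

> **Theorem 1.** *For a closed connected smooth Riemannian manifold,*
> $$(\mathrm W)\ \Longrightarrow\ (\mathrm T_\infty)\ \Longrightarrow\ \text{real analytic with an entire Grauert tube}\ \Longrightarrow\ (\mathrm T_2).$$
> *In every dimension $n\ge2$, there is a closed manifold that satisfies $(\mathrm T_2)$, violates $(\mathrm T_3)$, and is not real analytic.*

For the last assertion, note that the curvature of $g_\lambda$ is constant near the two ends of the axis but is not constant on $S^2$.

**Remark 1 (Optimal transport).** The last implication does not involve measures or trees in its hypothesis. It shows that every closed analytic manifold with an entire Grauert tube has convex injectivity domains and satisfies the Ma–Trudinger–Wang condition. This strengthens the curvature bound of [10].

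**Remark 2 (What is not proved).** We do not know whether an entire Grauert tube implies $(\mathrm T_\infty)$ in general. We also do not know whether $(\mathrm T_{m+1})$ is strictly stronger than $(\mathrm T_m)$ for $m\ge3$.

## IV. Classification Results

We first note that, under $(\mathrm P)$, the Jacobi kernel is positive semidefinite along the whole geodesic. Since $g$ is analytic, $f_\xi=C_\xi^{-1}S_\xi$ is meromorphic near $\mathbb R$, and it agrees there with its extension (7). For $z,z'$ in the upper half-plane, (8) implies that the Nevanlinna–Pick kernel $(f_\xi(z)-f_\xi(z')^*)/(z-\bar z')$ is positive semidefinite. Let the arguments tend to real points that are not poles, and use (6) and the continuity of $k$. In particular,

$$\|k(t,s)\|\le1\qquad\forall t,s\in\mathbb R. \tag{11}$$

### A. Rotationally Symmetric Spheres

For $n=2$, the family below is the one found by Szőke [13] for entire tubes. The equivalence with $(\mathrm W)$ and $(\mathrm T_\infty)$ is the new part.

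**Corollary 1.** *Let $g=dt^2+a(t)^2g_{S^{n-1}}$ be a smooth metric on $S^n$, scaled so that $0\le t\le\pi$. Each of $(\mathrm W)$, $(\mathrm T_\infty)$ and $(\mathrm P)$ is equivalent to*

$$a(t)^2=\frac{\sin^2t}{1+c\sin^2t}\qquad\text{for some }c\ge0. \tag{12}$$

*Proof.* Assume $(\mathrm P)$. Extend $a$ oddly across the points of $\pi\mathbb Z$. It solves the scalar normal Jacobi equation along a meridian, with $|a'|=1$ at its zeros. Choose a second solution $b$ with $ab'-a'b=1$, and put $\varphi=b/a$. Then $\varphi'=a^{-2}$. The function $\varphi$ is meromorphic near $\mathbb R$, with simple poles of residue $-1$ at $\pi\mathbb Z$.

The normal Jacobi kernel equals $a(t)a(s)\frac{\varphi(t)-\varphi(s)}{t-s}$. By Loewner's theorem on $(0,\pi)$, $\varphi$ continues to the upper half-plane with nonnegative imaginary part. By Stieltjes inversion, its Nevanlinna measure is $\sum_{j\in\mathbb Z}\delta_{j\pi}$. Differentiating the Nevanlinna representation gives

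$$a(t)^{-2}=c+\sum_{j\in\mathbb Z}(t-j\pi)^{-2}=c+\sin^{-2}t,\qquad c\ge0,$$

which is (12).

Conversely, (12) is the round metric if $c=0$. If $c>0$, it is the Cheeger deformation $(S^n\times SO(n))/SO(n)$ [20]. Here the bi-invariant metric on $SO(n)$ is scaled so that $SO(n)/SO(n-1)$ has radius $c^{-1/2}$. Both are biquotients, so $(\mathrm W)$ holds by [3]. ∎

### B. Topological Types

The Bott conjecture predicts that the rational loop space homology of a closed simply connected manifold with $(\mathrm T_1)$ grows polynomially. Under $(\mathrm T_\infty)$, this follows from Theorem 1 and Chen's theorem [12]. The bound (11) gives it directly over every field, by the same counting of geodesics.

**Corollary 2.** *Let $M$ be simply connected and satisfy $(\mathrm T_\infty)$. For every field $\mathbb F$,*

$$\sum_{i\le j}\dim H_i(\Omega M;\mathbb F)=O(j^n).$$

*Moreover, the closed simply connected manifolds carrying a metric with $(\mathrm T_\infty)$, or with $(\mathrm W)$, realize exactly the following types:*

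- *for $n=4$, up to homeomorphism: $S^4$, $\mathbb{CP}^2$, $S^2\times S^2$, $\mathbb{CP}^2\#\mathbb{CP}^2$ and $\mathbb{CP}^2\#\overline{\mathbb{CP}^2}$;*
- *for $n=5$, up to diffeomorphism: $S^5$, $S^2\times S^3$, the nontrivial $S^3$-bundle over $S^2$, and $SU(3)/SO(3)$.*

*Proof.* Let $n_L(p,y)$ count the geodesics from $p$ to $y$ of length at most $L$. For unit $\xi$, the differential of $\exp_p$ at $t\xi$ is $k(t,0)$. By (11) and the area formula, $\int_Mn_L(p,y)\,dy$ is at most the volume of a Euclidean $n$-ball of radius $L$.

By Gromov's theorem [21], there is $c=c(M,g)$ such that

$$\sum_{i\le j}\dim H_i(\Omega M;\mathbb F)\le n_{c(j+1)}(p,y)$$

whenever $y$ is not conjugate to $p$. Averaging over $y$ proves the growth bound.

Paternain and Petean [22, Sec. 3] show that a closed simply connected manifold of dimension four or five, whose loop space homology grows polynomially over every field, is of one of the listed types. Conversely, every listed manifold is a biquotient [23]. So it carries a metric with $(\mathrm W)$ by [3]. ∎

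Corollary 1 answers Petrunin's biquotient question affirmatively for rotationally symmetric spheres. Corollary 2 answers its topological version in dimensions four and five. The general question is not settled here.

## V. Conclusion

Gluing optimal couplings along a tree constrains a manifold more strongly than nonnegative cross-curvature does, as soon as the tree has three poles. Trees with $m$ poles impose matrix monotonicity of order $m+1$ along geodesics. Taken together, they force real analyticity and an entire Grauert tube. This determines which rotationally symmetric spheres, and which simply connected topological types in dimensions four and five, can be represented by measure-valued vertices.
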